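# A SHORT PROOF OF THE MEAN INTEGRATED SQUARED ERROR EXPANSION IN DERIVATIVE FAMILIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Hall and Yatchew estimated a $p$-variate function by fitting a cosine series, using weighted least squares, to noisy data on the function and some of its derivatives. They showed that, on a regular midpoint grid of $n$ points with independent errors, mean integrated squared error equals variance plus squared truncation bias, up to a remainder of smaller order than the variance. Their smoothness condition is that the Fourier coefficients of the observed derivatives decay with exponent $\delta>\max(1,p/2)$ in each coordinate. We give a short, self-contained proof, in which the bias of each estimated coefficient is compared with its own standard deviation. For every $\delta>1$ the proof bounds the remainder by a constant multiple of $n^{1-2\delta/p}$ times the variance, uniformly in the positive weights and in all frequency cut-offs not exceeding $n^{1/p}$.

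**KEYWORDS.** Aliasing, cosine series, derivative data, nonparametric regression, weighted least squares.

**SHORT TITLE.** A short proof for derivative families.

## 1. INTRODUCTION

A firm's demands for inputs are partial derivatives of its cost function, so an economist who records both has data on a function and on several of its derivatives. Hall and Yatchew (2007) showed that such data can accelerate nonparametric estimation. Hall and Yatchew (2010), referred to below as HY, combined all the observations in one weighted least-squares series estimator. Minimax rates in tensor-product spaces were later obtained, for different estimators, by Dai and Chien (2017) and Dai (2022).

The convergence rates in HY rest on their Theorem 4.1. For the cosine basis on a regular grid, and under a decay condition on the Fourier coefficients, it states that mean integrated squared error (MISE) equals $\mathrm{var}+\mathrm{bias}^2+o(\mathrm{var})$. The obstacle is aliasing: on a grid, a high frequency can be indistinguishable from a fitted one, and so biases its coefficient. The proof in HY starts from a matrix formula for MISE and a table of aliased inner products, for whose derivation it refers to Eubank (1999). It then establishes two vector-valued bounds, splits the omitted frequencies into $2^p-1$ Kronecker-product sums, and compares both the result and the variance with the trace of an inverse matrix.

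To see why less is needed, consider estimating the constant term by the sample mean, on a grid with $m$ points in each direction. If the Fourier coefficients decay with exponent $\delta>1$, the bias is $O(m^{-\delta})$, while the standard deviation is of size $m^{-p/2}$. The bias is therefore negligible when $\delta>p/2$.

We show that the same comparison holds for every fitted coefficient. There are two reasons. First, when frequency space is tiled by cubes of side $m$, a fitted frequency has at most one alias in each cube. One convergent sum then bounds the aliasing error, for all derivatives and cut-offs. Secondly, the bias and the standard deviation of a coefficient have the same denominator, and the Cauchy–Schwarz inequality compares their numerators. Neither the variance nor the inverse of the normal matrix has to be estimated. Thus the matrix formula, the vector bounds, the Kronecker decomposition and the trace comparison are all dispensed with.

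The ingredients are classical. Aliasing of sines and cosines underlies both HY's proof and this one; see Eubank (1999) and Tsybakov (2009, section 1.7) for its use in univariate regression. We derive what we need of it from one trigonometric sum. Summing a product bound over aliased frequencies is standard in lattice quadrature (see e.g. Dick, Kritzer and Pillichshammer, 2022). The fact that, in one variable, aliases lie in distinct blocks is also used for Chebyshev nodes in section 8 of the preprint arXiv:2612.28326. Our contribution is the shorter route to HY's theorem, and the uniform finite-sample bound that comes with it.

Sections 2 and 3 describe the model and the estimator. Section 4 states the theorem and discusses its sharpness. The proof is in Appendix A.1, and uses no result from HY.

We write $\mathbb N=\{0,1,2,\dots\}$ and take $0^0=1$. Products over $s$ run from $1$ to $p$, and sums over $\beta$ run over the set $B$ defined below.

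## 2. MODEL

Let $g$ be a function on $\mathcal R=[0,1]^p$, and let $B\subset\mathbb N^p$ be a finite set indexing the observed derivatives $g^\beta=\partial^{\beta_1+\dots+\beta_p}g/\partial x_1^{\beta_1}\cdots\partial x_p^{\beta_p}$. The data are

$$
Y_{\beta i}=g^\beta(X_i)+\varepsilon_{\beta i},\qquad \beta\in B,\quad 1\le i\le n, \tag{2.1}
$$

where the errors are independent, with mean zero and variances $\sigma_\beta^2$. The design is the midpoint grid,

$$
\{X_1,\dots,X_n\}=\{t_1,\dots,t_m\}^p,\qquad t_i=(i-\tfrac12)/m,\qquad n=m^p. \tag{2.2}
$$

We regard $Y_\beta$ and $\varepsilon_\beta$ as functions on the grid, and put $\langle u,v\rangle=n^{-1}\sum_i u(X_i)\,v(X_i)$ and $\|u\|^2=\langle u,u\rangle$.

## 3. ESTIMATOR

*3.1. Cosine expansion of $g$.* Let $e_0=1$ and $e_a(t)=2^{1/2}\cos(\pi at)$ for $a\ge1$. The functions $\phi_k(x)=\prod_s e_{k_s}(x_s)$, for $k\in\mathbb N^p$, form an orthonormal basis of $L_2(\mathcal R)$. Define

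$$
\alpha_k=\int_{\mathcal R}g\,\phi_k,\qquad d_{\beta k}=\prod_s(\pi k_s)^{\beta_s},
$$

and note that $|\phi_k^\beta|\le 2^{p/2}d_{\beta k}$. Our index is the frequency itself; HY use $j=k+(1,\dots,1)$.

*3.2. Definition of $\hat g$.* Choose integers $1\le r_s\le m$ and non-random weights $\theta_\beta>0$, and put $K=\{k\in\mathbb N^p:k_s<r_s\text{ for all }s\}$. The estimator is $\hat g=\sum_{k\in K}\hat\alpha_k\phi_k$, where $(\hat\alpha_k)$ minimises

$$
S(a)=\sum_\beta\theta_\beta\,\Big\|Y_\beta-\sum_{k\in K}a_k\phi_k^\beta\Big\|^2. \tag{3.1}
$$

## 4. MEAN INTEGRATED SQUARED ERROR

*4.1. Main result.* Define

$$
\lambda_k=\sum_\beta\theta_\beta\,d_{\beta k}^2,\qquad
\upsilon_k=\sum_\beta\theta_\beta^2\sigma_\beta^2\,d_{\beta k}^2,
$$

$$
\mathrm{var}=\frac1n\sum_{k\in K}\frac{\upsilon_k}{\lambda_k^2},\qquad
\mathrm{bias}^2=\sum_{k\notin K}\alpha_k^2. \tag{4.1}
$$

The numbers $\lambda_k$ and $\upsilon_k$, for $k\in K$, are the entries of HY's diagonal matrices $\Lambda$ and $\Upsilon$. Hence (4.1) agrees with their (4.7). We assume that:

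$$
\begin{gathered}
\text{(a) } 0\in B;\qquad \text{(b) } 0<\sigma_\beta^2<\infty\text{ for each }\beta\in B;\\
\text{(c) for some } A>0 \text{ and } \delta>1,\quad
|\alpha_k|\le A\prod_s(1+k_s)^{-\beta_s-\delta}\quad\text{for all }k\in\mathbb N^p,\ \beta\in B.
\end{gathered}\tag{4.2}
$$

By (c), the series $\sum_k\alpha_k\phi_k$ converges absolutely and uniformly, as do its termwise derivatives of orders up to each $\beta\in B$. As is implicit in (2.1), we take $g$ to be the continuous sum of this series, so that $g^\beta=\sum_k\alpha_k\phi_k^\beta$ at every point.

**Theorem 4.1.** *Assume the model (2.1), the design (2.2) and conditions (4.2). There is a constant $C$, depending only on $p$, $B$, $A$, $\delta$ and the $\sigma_\beta$, such that for all $m\ge1$, all cut-offs $1\le r_s\le m$ and all positive weights, (3.1) has a unique minimiser and*

$$
0\le\int_{\mathcal R}E(\hat g-g)^2-\mathrm{var}-\mathrm{bias}^2\le C\,n^{1-2\delta/p}\,\mathrm{var}. \tag{4.3}
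$$

*In particular, if $\delta>\max(1,p/2)$ then, as $n\to\infty$, uniformly in the cut-offs and weights,*

$$
\int_{\mathcal R}E(\hat g-g)^2=\mathrm{var}+\mathrm{bias}^2+o(\mathrm{var}). \tag{4.4}
$$

The assumptions for (4.4) are those of HY's condition (4.8), and (4.4) is their Theorem 4.1.

*4.2. Sharpness.* Suppose that $\beta_1=0$ for every $\beta\in B$. This is the situation in cost function estimation, where $x_1$ is output. For each $\delta>1$, Appendix A.2 gives a function satisfying (4.2)(c) for which, when every $r_s=1$, the remainder in (4.3) is at least a positive multiple of $n^{1-2\delta/p}\,\mathrm{var}$. So, in a statement covering all $B$ and all cut-offs, the exponent in (4.3) cannot be improved, and $\delta>p/2$ cannot be dropped from (4.4).

*4.3. Other bases and designs.* For completeness we recall HY's general identity, their Theorem 3.1, which our proof does not use. Take any design, and any basis that is orthonormal with respect to a weight $\omega$, with $\alpha_k$ now denoting the coefficients of $g$ in that basis. For $k,l\in K$ put

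$$
M_{kl}=\sum_\beta\theta_\beta\langle\phi_k^\beta,\phi_l^\beta\rangle,\qquad
U_{kl}=\frac1n\sum_\beta\theta_\beta^2\sigma_\beta^2\langle\phi_k^\beta,\phi_l^\beta\rangle,\qquad
u_k=\sum_\beta\theta_\beta\Big\langle g^\beta-\sum_{l\in K}\alpha_l\phi_l^\beta,\ \phi_k^\beta\Big\rangle .
$$

The normal equations say that $M(\hat\alpha-\alpha)$ has mean $u$ and covariance $U$. If $M$ is nonsingular, Parseval's identity therefore gives $\int_{\mathcal R}E(\hat g-g)^2\omega=\mathrm{tr}\{M^{-2}(U+uu^{\mathrm T})\}+\sum_{k\notin K}\alpha_k^2$.

## A. APPENDICES

*A.1. Proof of Theorem 4.1.* Fix $k\in K$. The constants $C_1$ and $C_2$ depend only on $p$, $B$, $A$ and $\delta$.

*Step 1: At most one alias in each cube.* If the integer $h$ is not divisible by $2m$, then

$$
\sum_{i=1}^m\cos(\pi ht_i)=\frac{\sin(\pi h)}{2\sin\{\pi h/(2m)\}}=0. \tag{A.1}
$$

For integers $a,c\ge1$ and $b\ge0$, the $b$th derivatives of $e_a$ and $e_c$ have product

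$$
e_a^{(b)}(t)\,e_c^{(b)}(t)=(\pi^2ac)^b\big[\cos\{\pi(a-c)t\}+(-1)^b\cos\{\pi(a+c)t\}\big].
$$

By (A.1), the average of this product over $t_1,\dots,t_m$ vanishes unless $c\equiv\pm a\pmod{2m}$, and it equals $(\pi a)^{2b}$ if $c=a<m$. Since $e_0=1$, both statements also hold when $a$ or $c$ is zero. Averages over the grid factorise, so $\|\phi_k^\beta\|^2=d_{\beta k}^2$, and $\langle\phi_k^\beta,\phi_l^\beta\rangle=0$ unless

$$
\cos(\pi l_s/m)=\cos(\pi k_s/m)\quad\text{for every }s. \tag{A.2}
$$

Call $l\in\mathbb N^p$ an *alias* of $k$ if $l\ne k$ and (A.2) holds. The function $\cos(\pi t/m)$ is strictly monotone between consecutive multiples of $m$. Hence each cube $mq+[0,m)^p$, for $q\in\mathbb N^p$, contains at most one solution of (A.2). In the cube $q=0$, which includes all of $K$, that solution is $k$ itself.

*Step 2: Summing over the cubes.* Expanding $g^\beta$ and using Step 1, we have

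$$
R_\beta\equiv\langle g^\beta,\phi_k^\beta\rangle-d_{\beta k}^2\,\alpha_k
=\sum_{\text{aliases }l}\alpha_l\,\langle\phi_l^\beta,\phi_k^\beta\rangle .
$$

The term with index $l$ is at most $2^pd_{\beta k}d_{\beta l}|\alpha_l|$ in absolute value. If $l$ lies in cube $q$ then $l_s\ge mq_s$, so by (4.2)(c) this is at most $C_1d_{\beta k}\prod_s(1+mq_s)^{-\delta}$. Writing $\zeta(\delta)=\sum_{a\ge1}a^{-\delta}<\infty$, we obtain

$$
|R_\beta|\le C_1d_{\beta k}\sum_{q\ne0}\prod_s(1+mq_s)^{-\delta}
\le C_1d_{\beta k}\big[\{1+\zeta(\delta)m^{-\delta}\}^p-1\big]
\le C_2\,m^{-\delta}d_{\beta k}. \tag{A.3}
$$

*Step 3: Comparing bias with variance.* Since $K$ contains no alias of $k$, the $k$th normal equation for (3.1) is $\lambda_k\hat\alpha_k=\sum_\beta\theta_\beta\langle Y_\beta,\phi_k^\beta\rangle$. Here $\lambda_k\ge\theta_0>0$, so the minimiser is unique, and

$$
\lambda_k(\hat\alpha_k-\alpha_k)=\sum_\beta\theta_\beta R_\beta+\sum_\beta\theta_\beta\langle\varepsilon_\beta,\phi_k^\beta\rangle .
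$$

The second sum has mean zero and variance $\upsilon_k/n$. The first is non-random and, by (A.3) and the Cauchy–Schwarz inequality,

$$
\Big(\sum_\beta\theta_\beta R_\beta\Big)^2\le C_2^2\,m^{-2\delta}\Big(\sum_\beta\theta_\beta d_{\beta k}\Big)^2\le C\,m^{-2\delta}\upsilon_k,
\qquad C=C_2^2\sum_\beta\sigma_\beta^{-2}.
$$

As $nm^{-2\delta}=n^{1-2\delta/p}$, it follows that

$$
\frac{\upsilon_k}{n\lambda_k^2}\le E(\hat\alpha_k-\alpha_k)^2\le\big(1+C\,n^{1-2\delta/p}\big)\,\frac{\upsilon_k}{n\lambda_k^2}.
$$

Sum over $k\in K$ and use Parseval's identity, $\int_{\mathcal R}(\hat g-g)^2=\sum_{k\in K}(\hat\alpha_k-\alpha_k)^2+\mathrm{bias}^2$. This gives (4.3), and (4.4) follows. ∎

*A.2. The example in section 4.2.* Let $g(x)=\sum_{a\ge1}(1+a)^{-\delta}e_a(x_1)$. Since $\beta_1=0$ throughout $B$, condition (4.2)(c) holds with $A=1$. When every $r_s=1$, the estimator is the mean of the $Y_{0i}$, and $\mathrm{var}=\sigma_0^2/n$. As $\alpha_0=0$, the remainder in (4.3) is $\langle g,1\rangle^2$. By (A.1) and the identity $\cos(2\pi mqt_i)=(-1)^q$,

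$$
|\langle g,1\rangle|=2^{1/2}\Big|\sum_{q\ge1}(-1)^q(1+2mq)^{-\delta}\Big|\ge(1+2m)^{-\delta}-(1+4m)^{-\delta}\ge c\,m^{-\delta},
$$

where $c>0$ depends only on $\delta$. The remainder is therefore at least $c^2\sigma_0^{-2}\,n^{1-2\delta/p}\,\mathrm{var}$. ∎

## REFERENCES

DAI, X. (2022). Nonparametric estimation via partial derivatives. arXiv:2209.07672.

DAI, X. AND CHIEN, P. (2017). Minimax optimal rates of estimation in functional ANOVA models with derivatives. arXiv:1706.00850.

DICK, J., KRITZER, P. AND PILLICHSHAMMER, F. (2022). *Lattice Rules: Numerical Integration, Approximation, and Discrepancy*. Springer, Cham.

EUBANK, R. (1999). *Nonparametric Regression and Spline Smoothing*. Marcel Dekker, New York.

HALL, P. AND YATCHEW, A. (2007). Nonparametric estimation when data on derivatives are available. *Ann. Statist.* **35**, 300–323.

HALL, P. AND YATCHEW, A. (2010). Nonparametric least squares estimation in derivative families. *J. Econometrics* **157**, 362–374. Theorem and equation numbers cited here are those of the manuscript dated March 31, 2008.

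*Recovery of iterated antiderivatives from noisy Chebyshev coefficients and boundary moments* (2026). Preprint, arXiv:2612.28326.

TSYBAKOV, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
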